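\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{On the Sharp Convergence Rate of Success Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Success conditioning improves a randomized policy by reweighting each action in proportion to its expected return. For discounted Markov decision processes (MDPs), Brun and Sun showed that it finds an $\eps$-optimal policy in $\cO(1/\eps^p)$ iterations, with an exponent $p>1$ that can be arbitrarily large. In this work, we determine the worst-case rate. Suppose that values lie in $[0,1]$, the discount factor is $\gamma$, and the optimal actions at each state have total initial probability at least $D$. Then $\Lambda/\eps$ iterations suffice, where $\Lambda=\log(1/D)/(1-\gamma)$, and the leading constant is sharp as $\Lambda\to\infty$. Below the smallest action gap, we give an explicit $\cO(\log(1/\eps))$ iteration count and a lower bound that matches it term by term. The $\cO(1/\eps)$ rate extends to undiscounted MDPs. It also extends to a sampled update, whose last iterate is $\eps$-optimal in expectation after $\widetilde{\cO}(1/\eps^2)$ on-policy rollouts.
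\end{abstract}

\section{Introduction}

Success conditioning (SC) multiplies the probability of each action by its expected return and then renormalizes. If every trajectory ends in success or failure, the result is the distribution of actions along successful trajectories. The update has no step size, so its speed is determined by the environment and the initial policy alone.

SC is the idealized form of fine-tuning a model on its own accepted outputs \cite{zelikman,dong}. It is also an expectation-maximization step for reward maximization \cite{dayan,toussaint}, known in that setting as reward-weighted regression \cite{peters}. Russo \cite{russo} showed that one SC step solves a trust-region problem.

Several works establish that repeated steps converge. \v{S}trupl et al.\ \cite{strupl} prove convergence for discounted Markov decision processes (MDPs), with a linear rate that starts after an unquantified delay. Karwowski and Douglas \cite{karwowski} study finite-horizon MDPs and identify SC with a decreasing temperature when transitions are deterministic. Brun and Sun \cite{brun} give explicit iteration counts for reaching an $\eps$-optimal policy: $\cO(\log(1/\eps))$ for single-period MDPs, and $\cO(1/\eps^p)$ for discounted MDPs. Their exponent depends on the instance, and it always exceeds $28$ at discount factor $0.9$. They leave open whether a faster rate holds and how many samples an on-policy variant needs.

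In this work, we address both questions. Let $\gamma$ be the discount factor, let $H=1/(1-\gamma)$, and let $D$ be the smallest probability that the initial policy assigns to the set of optimal actions at a state. For values in $[0,1]$, the speed of SC is governed by $\Lambda=H\log(1/D)$. Our main result, Theorem~\ref{thm:discounted}, bounds the optimality gap at iteration $k$ by
\[
\frac{1-D^{1/(k+1)}}{1-\gamma D^{1/(k+1)}}\ \le\ \frac{\Lambda}{k+1}.
\]
The left side is attained up to a factor $1-\cO(\Lambda^{-1/2})$, uniformly in $k$, and the worst-case sum of all optimality gaps is exactly $\Lambda$. Theorems~\ref{thm:gap} and~\ref{thm:ratio} give explicit linear rates, also with matching lower bounds. Theorem~\ref{thm:limit} covers undiscounted MDPs, and Theorem~\ref{thm:sampled} covers updates computed from finitely many rollouts.

The closest earlier work is that of Brun and Sun \cite{brun}, whose product formula for the iterates is our starting point. They group iterations into blocks that each imitate one step of value iteration, and the geometric growth of the blocks produces the exponent $p$. We instead show that the geometric mean of the value functions satisfies a single Bellman inequality. Appendix~\ref{app:compare} compares the results in detail and credits the ideas we borrow from analyses of natural policy gradient.

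\section{Problem Description}

We use the model of \cite{brun}. An MDP has finite state and action sets $\cS$ and $\cA$, transition probabilities $P(s'\mid s,a)$, rewards $R(s,a)\in[0,1]$, and a discount factor $\gamma\in[0,1]$. One state $\overline s$ is absorbing and pays no reward. Vectors are indexed by $\cS':=\cS\setminus\{\overline s\}$, and inequalities between vectors or matrices are entrywise. For a stationary policy $\pi$ and $s,s'\in\cS'$, let
\[
r_\pi(s):=\sum_a\pi(a\mid s)R(s,a)\quad\text{and}\quad M_\pi(s,s'):=\gamma\sum_a\pi(a\mid s)P(s'\mid s,a).
\]
The \emph{value function} and \emph{Q-function} of $\pi$ are
\begin{equation}\label{eq:VQ}
V_\pi:=\sum_{t=0}^\infty M_\pi^tr_\pi\quad\text{and}\quad Q_\pi(s,a):=R(s,a)+\gamma\sum_{s'\in\cS'}P(s'\mid s,a)V_\pi(s'),
\end{equation}
so that $V_\pi(s)=\sum_a\pi(a\mid s)Q_\pi(s,a)$. Fix an initial policy $\pi_0$. Let $\cA_0(s)$ be its support at $s$, and let $\Pi'$ be the set of stationary policies that use only these actions.

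\begin{assumption}\label{as:model}
The vector $V_\pi$ is finite for every $\pi\in\Pi'$, and $V_{\pi_0}(s)>0$ for every $s\in\cS'$.
\end{assumption}

Assumption~\ref{as:model} is weaker than its counterpart in \cite{brun}, which also requires the Bellman equations of every policy to have a unique solution. In particular, we allow undiscounted problems in which some policies wander forever without reward.

\subsection{The Success Conditioning Update}

Write $V_k$, $Q_k$, $r_k$, and $M_k$ for the quantities associated with policy $\pi_k$. SC generates
\begin{equation}\label{eq:SC}
\pi_{k+1}(a\mid s)=\frac{\pi_k(a\mid s)Q_k(s,a)}{V_k(s)},\qquad\text{so that}\qquad \pi_k(a\mid s)=\pi_0(a\mid s)\prod_{j=0}^{k-1}\frac{Q_j(s,a)}{V_j(s)}.
\end{equation}
Monotonicity of this update is known \cite{strupl,russo,brun}, and Lemma~\ref{lem:mono} verifies it under our assumption. Lemmas and corollaries are proved in Appendix~\ref{app:proofs}.

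\begin{lemma}\label{lem:mono}
Let Assumption~\ref{as:model} hold. If $\pi\in\Pi'$ and $V_\pi>0$, then $I-M_\pi$ is invertible, with inverse $\sum_{t\ge0}M_\pi^t$. The SC iterates satisfy $0<V_k\le V_{k+1}$ for all $k\ge0$.
\end{lemma}

\subsection{Optimal Restricted Value Functions and Action Gaps}

As SC never leaves $\Pi'$, the benchmark is $V^*(s):=\sup_{\pi\in\Pi'}V_\pi(s)$. A policy $\pi$ is \emph{$\eps$-optimal} if $V^*(s)-V_\pi(s)\le\eps$ for all $s\in\cS'$. Define $Q^*$ from $V^*$ as in~\eqref{eq:VQ}, and let
\[
\Delta(s,a):=V^*(s)-Q^*(s,a),\qquad \cA_0^*(s):=\{a\in\cA_0(s):\Delta(s,a)=0\}.
\]

\begin{lemma}\label{lem:opt}
Let Assumption~\ref{as:model} hold. Then $V^*(s)=\max_{a\in\cA_0(s)}Q^*(s,a)<\infty$, and any policy whose support at each $s$ is exactly $\cA_0^*(s)$ has value $V^*$. Moreover,
\begin{equation}\label{eq:pdl}
V^*-V_k=(I-M_k)^{-1}g_k,\qquad\text{where}\quad g_k(s):=\sum_a\pi_k(a\mid s)\Delta(s,a).
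\end{equation}
\end{lemma}

We assume that some supported action is suboptimal, as $\pi_0$ is otherwise optimal. Our rates use the parameters
\[
D:=\min_{s\in\cS'}\sum_{a\in\cA_0^*(s)}\pi_0(a\mid s),\qquad \Delta:=\min_{s,a}\Delta(s,a),\qquad \lambda:=\max_{s,a}\frac{Q^*(s,a)}{V^*(s)},
\]
where the last two range over $s\in\cS'$ and $a\in\cA_0(s)\setminus\cA_0^*(s)$. Let $\pi^*$ be the policy obtained by conditioning $\pi_0(\cdot\mid s)$ on $\cA_0^*(s)$, and write $r_*:=r_{\pi^*}$ and $M_*:=M_{\pi^*}$. Then $\pi_0\ge D\pi^*$, and $V_{\pi^*}=V^*$ by Lemma~\ref{lem:opt}.

\section{Limiting Behavior and Convergence Rate for General MDPs}

In this section, we prove the inequality behind all of our upper bounds and apply it without assuming discounting. For a non-negative random variable $X$ with finitely many values, define the geometric mean $\cG(X):=\exp(\E\log X)$, which is zero if $X$ vanishes with positive probability. The geometric mean is multiplicative, and $\cG(X)\le\E X$. We also need the following classical inequality.

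\begin{lemma}\label{lem:mahler}
For any two such random variables, $\cG(X+Y)\ge\cG(X)+\cG(Y)$.
\end{lemma}

To treat exact and sampled updates together, we allow random policies. For $\rho\in(0,1]$, a sequence $\pi_0,\pi_1,\ldots$ in $\Pi'$ is \emph{$\rho$-accurate} if each $\pi_j$ takes finitely many values, $V_j>0$, and
\begin{equation}\label{eq:accurate}
\exp\E\big[\log\pi_{j+1}(a\mid s)\ \big|\ \pi_0,\ldots,\pi_j\big]\ \ge\ \rho\,\frac{\pi_j(a\mid s)Q_j(s,a)}{V_j(s)}\qquad\forall s\in\cS',\ a\in\cA.
\end{equation}
The SC iterates are deterministic and $1$-accurate. Proposition~\ref{prop:mean} shows that the geometric mean of the first $n$ value functions is at least the value of any comparison policy under slightly stronger discounting.

\begin{proposition}\label{prop:mean}
Let Assumption~\ref{as:model} hold and let $\pi_0,\pi_1,\ldots$ be $\rho$-accurate. Let $\pi\in\Pi'$ and $d\in(0,1]$ satisfy $\pi_0\ge d\pi$. For $n\ge1$, define $G_n(s):=\prod_{j=0}^{n-1}\cG(V_j(s))^{1/n}$ and $\theta:=\rho d^{1/n}$. Then
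\[
G_n\ \ge\ \sum_{t=0}^\infty\theta^{t+1}M_\pi^tr_\pi .
\]
\end{proposition}

\begin{proof}
Let $J$ be uniform on $\{0,\ldots,n-1\}$ and independent of the policies, so that $G_n(s)=\cG(V_J(s))$. Define $\overline Q(s,a):=\cG(Q_J(s,a))$. By~\eqref{eq:VQ} and Lemma~\ref{lem:mahler},
\begin{equation}\label{eq:Qbar}
\overline Q(s,a)\ge R(s,a)+\gamma\sum_{s'\in\cS'}P(s'\mid s,a)G_n(s').
\end{equation}
Applying $\cG$ to~\eqref{eq:accurate} gives $\cG(\pi_{j+1}(a\mid s))\ge\rho\,\cG(\pi_j(a\mid s))\,\cG(Q_j(s,a))/\cG(V_j(s))$. By induction on $j$,
\[
\E\,\pi_n(a\mid s)\ge\cG(\pi_n(a\mid s))\ge\pi_0(a\mid s)\left(\frac{\rho\,\overline Q(s,a)}{G_n(s)}\right)^n.
\]
The left side sums to one over $a$. Therefore,
\[
G_n(s)\ge\rho\Big(\sum_a\pi_0(a\mid s)\overline Q(s,a)^n\Big)^{1/n}\ge\theta\sum_a\pi(a\mid s)\overline Q(s,a)\ge\theta\,(r_\pi+M_\pi G_n)(s),
\]
where the second inequality follows from $\pi_0\ge d\pi$ and Jensen's inequality, and the third from~\eqref{eq:Qbar}. Substituting this bound into itself repeatedly and using $G_n\ge0$ gives the result.
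\end{proof}

For general MDPs, the role of the horizon is played by
\[
T(s):=\frac{1}{V^*(s)}\sum_{t=0}^\infty(t+1)(M_*^tr_*)(s)=\frac{1}{V^*(s)}\sum_{t=0}^\infty(M_*^tV^*)(s),
\]
which is finite by Lemma~\ref{lem:mono}. In an undiscounted MDP with binary terminal rewards, $T(s)$ is the mean length of a successful trajectory of $\pi^*$. Theorem~\ref{thm:limit} gives an $\cO(1/k)$ bound on the relative error and identifies the exact asymptotic rate.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{as:model} hold. For all $s\in\cS'$ and $k\ge0$, the SC iterates satisfy
\begin{equation}\label{eq:product}
\prod_{j=0}^{k}\frac{V_j(s)}{V^*(s)}\ge D^{T(s)}\qquad\text{and}\qquad 1-\frac{V_k(s)}{V^*(s)}\le\frac{T(s)\log(1/D)}{k+1}.
\end{equation}
The policies $\pi_k$ converge to an optimal policy whose support at each $s$ is $\cA_0^*(s)$. If $\lambda>0$, then $\lambda^{-k}(V^*-V_k)$ converges to a nonzero vector.
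\end{theorem}

\begin{proof}
The weights $u_t:=(M_*^tr_*)(s)/V^*(s)$ sum to one, and $\sum_t(t+1)u_t=T(s)$. With $\theta=D^{1/(k+1)}$,
\[
\frac{V_k(s)}{V^*(s)}\ge\frac{G_{k+1}(s)}{V^*(s)}\ge\sum_{t=0}^\infty u_t\theta^{t+1}\ge\theta^{T(s)},
\]
where the first inequality follows from Lemma~\ref{lem:mono}, the second from Proposition~\ref{prop:mean} with $(\pi,d,\rho)=(\pi^*,D,1)$, and the third from Jensen's inequality. Together with $1-x\le\log(1/x)$, this proves~\eqref{eq:product}.

By~\eqref{eq:product}, the non-negative series $\sum_j(V^*-V_j)$ converges, and by~\eqref{eq:VQ} so does $\sum_j(Q^*-Q_j)$. Fix $a\in\cA_0(s)$. If $Q^*(s,a)=0$, then $\pi_k(a\mid s)=0$ for $k\ge1$. Otherwise, $Q_j(s,a)>0$ for all $j$, because $V_j>0$, and~\eqref{eq:SC} gives
\[
\pi_k(a\mid s)=\pi_0(a\mid s)\left(\frac{Q^*(s,a)}{V^*(s)}\right)^k\ \prod_{j=0}^{k-1}\frac{Q_j(s,a)/Q^*(s,a)}{V_j(s)/V^*(s)}.
\]
The product has a finite positive limit, as both series converge. Hence $\pi_k$ tends to a policy $\pi_\infty$ with supports $\cA_0^*(s)$, which is optimal by Lemma~\ref{lem:opt}. If $\lambda>0$, the same formula shows that $\lambda^{-k}g_k$ has a nonzero limit. Since $(I-M_k)^{-1}\to(I-M_{\pi_\infty})^{-1}$ by Lemma~\ref{lem:mono}, the last claim follows from~\eqref{eq:pdl}.
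\end{proof}

\section{Sharp Convergence Rate for Discounted MDPs}

In this section, we determine the worst-case optimality gap for discounted MDPs. We use the same normalization as \cite{brun}, which can always be arranged by scaling the rewards.

\begin{assumption}\label{as:disc}
The discount factor satisfies $\gamma<1$, and $V^*(s)\le1$ for all $s\in\cS'$.
\end{assumption}

We also define
\[
H:=\frac1{1-\gamma},\qquad\Lambda:=H\log(1/D),\qquad\psi(x):=\frac{1-x}{1-\gamma x}\quad\text{for }x\in[0,1].
\]
Lemma~\ref{lem:psi} collects properties of $\psi$ and shows that it bounds the cost of the extra discounting in Proposition~\ref{prop:mean}.

\begin{lemma}\label{lem:psi}
The function $\psi$ is decreasing and is its own inverse. The function $f(t):=\psi(e^{-t})$ is concave on $[0,\infty)$. For $t\ge0$ and $x\in[0,1)$,
\begin{equation}\label{eq:psi}
\frac{Ht}{1+Ht}\le f(t)\le Ht\qquad\text{and}\qquad H\log\frac1{\psi(x)}\le\frac{x}{1-x}.
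\end{equation}
In the setting of Proposition~\ref{prop:mean}, Assumption~\ref{as:disc} implies that
\begin{equation}\label{eq:average}
\frac1n\sum_{j=0}^{n-1}\E\,V_j(s)\ \ge\ G_n(s)\ \ge\ V_\pi(s)-\psi(\rho d^{1/n})\qquad\forall s\in\cS'.
\end{equation}
\end{lemma}

Most of our lower bounds come from one family of MDPs. For $D,\Delta\in(0,1)$, the \emph{stopping problem} has a single non-absorbing state and two actions. \emph{Continue} pays $1-\gamma$ and returns to the same state. \emph{Stop} pays $1-\Delta$ and moves to $\overline s$. The initial policy continues with probability $D$. Here $V^*=1$, Assumptions~\ref{as:model} and~\ref{as:disc} hold, and $D$ and $\Delta$ have their usual meaning. The problem is hard for SC because continuing has little advantage while the policy is likely to stop soon afterwards. Proposition~\ref{prop:stop} describes the dynamics.

\begin{proposition}\label{prop:stop}
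In the stopping problem, let $q_k$ be the probability that $\pi_k$ continues, and let $\delta_k:=V^*-V_k$. Then $q_k\in(0,1)$, $\delta_k\in(0,\Delta)$, and
\begin{equation}\label{eq:stop}
\delta_k=\Delta\,\psi(q_k),\qquad q_{k+1}=\frac{q_k}{\psi(\delta_k)}.
\end{equation}
Moreover, $w_k:=\delta_k/(\Delta-\delta_k)$ satisfies
\begin{equation}\label{eq:stoplower}
w_k+\log w_k\ \ge\ \Lambda+\log\big(H(1-D)\big)-\frac{k\Delta}{1-\Delta}.
\end{equation}
\end{proposition}

\begin{proof}
The Q-values of the two actions are $1-\gamma\delta_k$ and $1-\Delta$. Both are positive, so $q_k\in(0,1)$ by induction. The Bellman equation reads $\delta_k=q_k\gamma\delta_k+(1-q_k)\Delta$, which gives the first identity in~\eqref{eq:stop}. The second identity is the update~\eqref{eq:SC}, which also gives $1-q_{k+1}=(1-q_k)(1-\Delta)/(1-\delta_k)$.

Define $U_k:=H\log(1/q_k)+\log(1-q_k)$, so that $U_0=\Lambda+\log(1-D)$. Then
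\[
U_k-U_{k+1}=H\log\frac1{\psi(\delta_k)}+\log\frac{1-\delta_k}{1-\Delta}\le\frac{\delta_k}{1-\Delta}+\frac{\Delta-\delta_k}{1-\Delta}=\frac{\Delta}{1-\Delta},
\]
where the inequality uses~\eqref{eq:psi}, $\delta_k<\Delta$, and $\log x\le x-1$. Thus $U_k\ge U_0-k\Delta/(1-\Delta)$. On the other hand, $q_k=\psi(\delta_k/\Delta)$, so~\eqref{eq:psi} gives $H(1-q_k)\le H\log(1/q_k)\le w_k$. Hence $U_k\le w_k+\log(w_k/H)$, and~\eqref{eq:stoplower} follows.
\end{proof}

Theorem~\ref{thm:discounted} combines the two propositions.

\begin{theorem}\label{thm:discounted}
Let Assumptions~\ref{as:model} and~\ref{as:disc} hold. For all $s\in\cS'$ and $k\ge0$, the SC iterates satisfy
\begin{equation}\label{eq:main}
V^*(s)-V_k(s)\le\psi\big(D^{1/(k+1)}\big)\le\frac{\Lambda}{k+1}\qquad\text{and}\qquad\sum_{j=0}^\infty\big(V^*(s)-V_j(s)\big)\le\Lambda.
\end{equation}
Conversely, fix any $\gamma\in[0,1)$ and $D\in(0,1)$. The supremum of the sum in~\eqref{eq:main} over stopping problems equals $\Lambda$, and for each $k\ge0$ some stopping problem has
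\begin{equation}\label{eq:mainlower}
V^*-V_k\ge c(\Lambda)\,\psi\big(D^{1/(k+1)}\big),\qquad\text{where}\quad c(\Lambda):=\frac{\sqrt{1+\Lambda}-1}{\sqrt{1+\Lambda}+1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $L:=\log(1/D)$. Applying~\eqref{eq:average} with $(\pi,d,\rho)=(\pi^*,D,1)$, and then~\eqref{eq:psi}, gives
\[
\frac1n\sum_{j=0}^{n-1}\big(V^*(s)-V_j(s)\big)\le\psi(D^{1/n})=f(L/n)\le\frac\Lambda n.
\]
Taking $n=k+1$ and using Lemma~\ref{lem:mono} proves the first part of~\eqref{eq:main}. Multiplying by $n$ and letting $n\to\infty$ proves the second.

In a stopping problem, $q_k\to1$ by Theorem~\ref{thm:limit}. By~\eqref{eq:stop} and~\eqref{eq:psi},
\[
\Lambda=H\sum_{j=0}^\infty\log\frac{q_{j+1}}{q_j}=\sum_{j=0}^\infty H\log\frac1{\psi(\delta_j)}\le\frac1{1-\Delta}\sum_{j=0}^\infty\delta_j.
\]
Letting $\Delta\to0$ shows that the supremum of the sum is $\Lambda$.

To show~\eqref{eq:mainlower}, let $y:=1/(1+\sqrt{1+\Lambda})$ and choose $\Delta:=f\big((1-y)L/(k+1)\big)$. Then $\psi(\delta_j)\ge\psi(\Delta)=D^{(1-y)/(k+1)}$ for all $j$, so~\eqref{eq:stop} gives $q_k\le D^y$. Therefore,
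\[
\delta_k\ge f\!\left(\frac{(1-y)L}{k+1}\right)f(yL)\ge(1-y)\,f\!\left(\frac L{k+1}\right)\frac{y\Lambda}{1+y\Lambda}=c(\Lambda)\,\psi\big(D^{1/(k+1)}\big),
\]
where the first relation follows from~\eqref{eq:stop}, the second from~\eqref{eq:psi} and the concavity of $f$ with $f(0)=0$, and the third from $1+y\Lambda=\sqrt{1+\Lambda}$.
\end{proof}

By Theorem~\ref{thm:discounted}, $\pi_k$ is $\eps$-optimal once $k+1\ge\Lambda/\eps$. By~\eqref{eq:mainlower} and~\eqref{eq:psi}, no such guarantee holds unless $k+1\ge(c(\Lambda)-\eps)\Lambda/\eps$. The factor $c(\Lambda)$ exceeds $1/8$ whenever $D\le1/2$, and it tends to one as $\gamma\to1$ or $D\to0$.

\section{Sharp Linear Rates for Discounted MDPs}

The hard instance in~\eqref{eq:mainlower} changes with $k$, whereas each fixed instance converges linearly by Theorem~\ref{thm:limit}. In this section, we make the linear rate explicit. Combining~\eqref{eq:SC}, \eqref{eq:product}, and $Q_j\le Q^*$ gives
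\begin{equation}\label{eq:decay}
\pi_k(a\mid s)\le\pi_0(a\mid s)\left(\frac{Q^*(s,a)}{V^*(s)}\right)^kD^{-T(s)}.
\end{equation}
Also, the rows of $(I-M_k)^{-1}$ sum to at most $H$, so~\eqref{eq:pdl} gives
\begin{equation}\label{eq:Hg}
V^*(s)-V_k(s)\le H\max_{s'\in\cS'}g_k(s').
\end{equation}
Theorem~\ref{thm:gap} gives the iteration complexity in terms of the action gap $\Delta$.

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{as:model} and~\ref{as:disc} hold. For all $s\in\cS'$ and $k\ge\max\{\Lambda,1\}/\Delta$,
\begin{equation}\label{eq:linear}
V^*(s)-V_k(s)\le H(1-D)\,\Delta\,e^{\Lambda-k\Delta}.
\end{equation}
Suppose further that $D\le1/2$ and $0<\eps\le\Delta/3$, and define
\[
\Gamma:=\Lambda+\log\frac{H(1-D)\Delta}{\eps}.
\]
Then $\pi_k$ is $\eps$-optimal for all $k\ge\Gamma/\Delta$. In the stopping problem with parameters $(\gamma,D,\Delta)$, $\pi_k$ is not $\eps$-optimal unless $k\ge(1-\Delta)(\Gamma-1)/\Delta$.
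\end{theorem}

\begin{proof}
As $(M_*^tV^*)(s)\le\gamma^t$, we have $T(s)\le H/V^*(s)$. For $a\in\cA_0(s)\setminus\cA_0^*(s)$,
\[
\pi_k(a\mid s)\le\pi_0(a\mid s)\exp\left(\frac{\Lambda-k\Delta(s,a)}{V^*(s)}\right)\le\pi_0(a\mid s)\,e^{\Lambda-k\Delta(s,a)},
\]
where the first inequality follows from~\eqref{eq:decay} and $1-x\le e^{-x}$, and the second from $k\Delta(s,a)\ge\Lambda$ and $V^*(s)\le1$. The function $xe^{-kx}$ decreases for $x\ge1/k$, and the suboptimal actions have total initial probability at most $1-D$. Hence $g_k(s)\le(1-D)\Delta e^{\Lambda-k\Delta}$, and~\eqref{eq:Hg} gives~\eqref{eq:linear}.

Under the further conditions, $\Gamma\ge\Lambda+\log(3/2)\ge\log3>1$. Thus~\eqref{eq:linear} applies to every $k\ge\Gamma/\Delta$, and its right side is then at most $\eps$. Finally, suppose that $\delta_k\le\eps$ in the stopping problem. Then $w_k\le3\eps/(2\Delta)\le1/2$, so $w_k+\log w_k\le1+\log(\eps/\Delta)$. Substituting into~\eqref{eq:stoplower} gives $k\Delta/(1-\Delta)\ge\Gamma-1$.
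\end{proof}

For small $\Delta$, the two bounds agree up to an additive constant in $\Gamma$. In particular, the initial delay of $\Lambda/\Delta$ iterations and the further delay of $(\log H)/\Delta$ iterations are both necessary.

The linear rates of \cite{strupl,brun} are stated through the ratio $\lambda$ rather than $\Delta$. Theorem~\ref{thm:ratio} gives the exact worst-case exponent for this parameter.

\begin{theorem}\label{thm:ratio}
Let Assumptions~\ref{as:model} and~\ref{as:disc} hold, with $\gamma,\lambda\in(0,1)$. Define $\mu:=\max\{\gamma,D\}$ and $\kappa:=\log\mu/\log D\in(0,1]$. For all $s\in\cS'$ and $k\ge0$,
\[
V^*(s)-V_k(s)\le H\mu^{-(H+1)}\lambda^{\kappa k}.
\]
Conversely, for all $\gamma,\lambda\in(0,1)$, $D\in(0,1/2]$, and $k\ge1$, some MDP satisfying both assumptions with these parameters has a state at which $V^*(s)-V_k(s)\ge\frac12\mu(1-\lambda)\lambda^{\kappa k}$.
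\end{theorem}

\begin{proof}
Fix $s$ and write $V^*(s)=\gamma^x$ with $x\ge0$. We have $(M_*^tV^*)(s)\le\min\{V^*(s),\gamma^t\}$. Using the first bound for $t<\lceil x\rceil$ and the second for the remaining terms gives $T(s)\le x+1+H$. Then
\[
g_k(s)\le V^*(s)\min\big\{1,\lambda^kD^{-T(s)}\big\}\le\gamma^x\lambda^{\kappa k}\mu^{-T(s)}\le\mu^{-(H+1)}\lambda^{\kappa k},
\]
where the first inequality follows from~\eqref{eq:decay} and $\Delta(s,a)\le V^*(s)$, the second from $\min\{1,z\}\le z^\kappa$ and $D^\kappa=\mu$, and the third from $\gamma\le\mu$. The upper bound follows from~\eqref{eq:Hg}.

For the lower bound, take non-absorbing states $0,\ldots,n$ and two actions. \emph{Advance} has initial probability $D$ at every state. It moves from $i<n$ to $i+1$ with reward $0$, and from $n$ to $\overline s$ with reward $1$. \emph{Stop} moves to $\overline s$, with reward $\lambda\gamma^n$ at state $0$ and reward $0$ elsewhere. Then $V^*(i)=\gamma^{n-i}$, both assumptions hold, and the parameters are $D$ and $\lambda$. After one update, the policy always advances at states $1,\ldots,n$. The Q-value of advancing at state $0$ is therefore $(\gamma D)^n$ at iteration $0$ and $\gamma^n$ afterwards. By~\eqref{eq:SC}, the odds of advancing at state $0$ under $\pi_k$ are $D^{n+1}\lambda^{-k}/(1-D)\le D^n\lambda^{-k}$, so
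\[
V^*(0)-V_k(0)\ge\frac{(1-\lambda)\gamma^n}{1+D^n\lambda^{-k}}.
\]
If $\gamma\le D$, then $\kappa=1$ and we take $n=0$. Otherwise, we take $n=\lceil k\log\lambda/\log D\rceil$, for which $D^n\le\lambda^k$ and $\gamma^n\ge\mu\lambda^{\kappa k}$. The claim follows in both cases.
\end{proof}

For fixed $\gamma$, $\lambda$, and $D\le1/2$, the worst-case gap is thus $\Theta(\lambda^{\kappa k})$. This locates the boundary between single-period and general behavior: the single-period rate $\lambda^k$ holds uniformly over instances exactly when $\gamma\le D$.

\section{Convergence Rate for Sampled Updates}

In this section, we extend Theorem~\ref{thm:discounted} to an update that sees only rollouts labeled as successes or failures.

\begin{assumption}\label{as:sim}
For any $\pi\in\Pi'$ and $s\in\cS'$, we can draw independent rollouts. Each returns a first action $a\sim\pi(\cdot\mid s)$ and a label $Y\in\{0,1\}$ with $\mathbb P[Y=1\mid a]=Q_\pi(s,a)$.
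\end{assumption}

If $R\le1-\gamma$, such labels come from the standard random-horizon construction \cite{toussaint}. Run $\pi$ from $s$ up to an independent time $\tau$ with $\mathbb P[\tau=t]=(1-\gamma)\gamma^t$, and report success with probability $HR(s_\tau,a_\tau)$. A rollout then has expected length $H$.

\emph{Sampled SC} with batch size $N\ge1$ proceeds as follows. At iteration $k$, draw rollouts of $\pi_k$ from each $s\in\cS'$ until $N$ have succeeded. Let $X_k(s,a)$ count the successes whose first action is $a$, and set
\begin{equation}\label{eq:sampled}
\pi_{k+1}(a\mid s)=\frac{X_k(s,a)+1}{N+|\cA_0(s)|}\qquad\forall a\in\cA_0(s).
\end{equation}
This is Laplace's add-one estimate of the SC update. Let $m:=\max_s|\cA_0(s)|$.

\begin{lemma}\label{lem:laplace}
Let Assumptions~\ref{as:model} and~\ref{as:sim} hold. The sampled SC iterates are $\rho$-accurate with $\rho=(N+1)/(N+m)$.
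\end{lemma}

Sampled values need not increase, so~\eqref{eq:average} alone controls only their average. To reach the last iterate, we combine it with the suffix-averaging argument of Shamir and Zhang \cite{shamir}. Theorem~\ref{thm:sampled} shows that sampling costs an error of order $1/N$, although each update has noise of order $1/\sqrt N$.

\begin{theorem}\label{thm:sampled}
Let Assumptions~\ref{as:model}--\ref{as:sim} hold, and let $\eta:=H(m-1)/(N+1)$. For all $s\in\cS'$ and $k\ge1$, sampled SC satisfies
\[
\E\big[V^*(s)-V_k(s)\big]\le\frac{\Lambda}{k+1}+(2+\log k)\,\eta.
\]
Conversely, for all $\gamma\in[0,1)$, $m\ge2$, and $N\ge1$, some such MDP has $V^*-V_k=\eta/(1+\eta)$ for all $k\ge1$.
\end{theorem}

\begin{proof}
Fix $s$. Let $x_j:=\E\,V_j(s)$, and let $\overline x_n$ be the average of $x_{k-n+1},\ldots,x_k$. With $\rho$ as in Lemma~\ref{lem:laplace}, we have $H\log(1/\rho)\le\eta$. Applying~\eqref{eq:average} with $(\pi,d)=(\pi^*,D)$, and then~\eqref{eq:psi}, gives
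\begin{equation}\label{eq:full}
\overline x_{k+1}\ge V^*(s)-\frac{\Lambda}{k+1}-\eta.
\end{equation}

Next, fix $1\le n\le k$ and condition on $\pi_0,\ldots,\pi_{k-n}$. The remaining policies are sampled SC iterates started from $\pi_{k-n}$, which has positive values and the same supports as $\pi_0$. We apply~\eqref{eq:average} to the $n+1$ policies $\pi_{k-n},\ldots,\pi_k$, with $(\pi,d)=(\pi_{k-n},1)$. Taking expectations and using $\psi(\rho)\le\eta$ gives $\overline x_{n+1}\ge x_{k-n}-\eta$. Hence
\[
n\,\overline x_n=(n+1)\,\overline x_{n+1}-x_{k-n}\ge n\,\overline x_{n+1}-\eta.
\]
Dividing by $n$ and summing over $n=1,\ldots,k$ gives $x_k=\overline x_1\ge\overline x_{k+1}-(1+\log k)\eta$. With~\eqref{eq:full}, this proves the upper bound.

For the converse, modify the stopping problem to have $m-1$ stop actions of reward zero, and take $\pi_0$ uniform. Every successful rollout begins by continuing, so $\pi_k$ continues with probability $\rho$ for all $k\ge1$. Its optimality gap is $\psi(\rho)=\eta/(1+\eta)$.
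\end{proof}

Collecting $N$ successes at $s$ takes $N/V_k(s)$ rollouts on average, which is large if success is rare. Corollary~\ref{cor:samples} removes this dependence by also accepting some failures.

\begin{corollary}\label{cor:samples}
Let Assumptions~\ref{as:model}--\ref{as:sim} hold and fix $\eps\in(0,1)$. Run sampled SC, relabeling each failure as a success independently with probability $1/2$. If $k\ge4\Lambda/\eps$ and $N\ge4Hm(2+\log k)/\eps$, then $\E[V^*(s)-V_k(s)]\le\eps$ for all $s\in\cS'$, and the expected number of rollouts is at most $2|\cS'|Nk$. For uniform $\pi_0$, a total of $\widetilde{\cO}(|\cS||\cA|H^2/\eps^2)$ expected rollouts suffices.
\end{corollary}

\section{Discussion and Conclusion}

Theorem~\ref{thm:discounted} replaces the $\cO(1/\eps^p)$ guarantee for discounted MDPs by $\log(1/D)/((1-\gamma)\eps)$ and shows that this is the correct worst-case rate. Theorems~\ref{thm:gap} and~\ref{thm:ratio} give sharp linear rates under the two natural gap conditions. None of these bounds depends on the number of states or on how small the initial values are. Theorems~\ref{thm:limit} and~\ref{thm:sampled} show that the $\cO(1/\eps)$ iteration count needs neither discounting nor exact Q-functions.

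The lower bounds also quantify the conservatism of SC described by Russo \cite{russo}. Policy iteration solves the stopping problem in one step. SC needs about $\Lambda/\Delta$ steps, as it would on a two-armed bandit whose better arm has initial probability $D^H$.

Some questions remain. For bounded $\Lambda$, we determine the worst-case gap at a given iteration only up to the factor $c(\Lambda)$. Corollary~\ref{cor:samples} requires rollouts from every state, and it is not minimax optimal in the horizon. For rewards in $[0,1]$ and unnormalized accuracy $\eps$, it uses $\widetilde{\cO}(|\cS||\cA|H^5/\eps^2)$ transitions, whereas the optimal power of $H$ with a generative model is three \cite{azar}. It would be interesting to know whether reusing rollouts across states and iterations closes this gap.

\appendix

\section{Comparison to Earlier Convergence Rates}\label{app:compare}

Let $\underline\pi$ be the smallest positive entry of $\pi_0$, and let $\Phi:=\min_s\max_{a\in\cA_0(s)}Q_0(s,a)$. Under Assumptions~\ref{as:model} and~\ref{as:disc}, Theorem~3 of Brun and Sun \cite{brun} states that, for any $B\in(0,1-\gamma)$, the policy $\pi_k$ is $\eps$-optimal once
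\[
k\ge\frac{\log(1/\underline\pi)}{B\,\eps^{p}},\qquad\text{where}\quad p=1+\frac{\log(2C)}{\log(1/(\gamma+B))},\quad C=\max\left\{\frac{\gamma\log(1/\Phi)}{B\Phi(1-\Phi)},\,1\right\}.
\]
As $D\ge\underline\pi$, $B<1-\gamma$, and $p>1$, our count $\Lambda/\eps$ is smaller on every instance and for every $\eps\in(0,1)$. At $\gamma=0.9$ we have $C>9$, and hence $p>28$. At $\gamma=0$, the first bound in~\eqref{eq:main} reduces to $1-D^{1/(k+1)}$, which follows from their single-period analysis.

For positive rewards and a fully supported initial policy, \v{S}trupl et al.\ \cite{strupl} prove that the optimality gap is $\cO(\alpha^k)$, where $\alpha=2\lambda/(0.9+1.1\lambda)>\lambda$, without an explicit constant. Theorem~\ref{thm:limit} shows that the exact ratio is $\lambda$, and Theorems~\ref{thm:gap} and~\ref{thm:ratio} give linear rates with explicit constants. Two other works treat nearby updates. Wang et al.\ \cite{wang} study bandits in which each SC step is replaced by finitely many gradient steps. Asad et al.\ \cite{asad} multiply $\pi_k$ by $1+\beta(Q_k-V_k)$ with a small step size $\beta$, and obtain a contraction factor that depends on the iterates. SC corresponds to the state-dependent choice $\beta=1/V_k(s)$.

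Natural policy gradient (NPG) multiplies $\pi_k$ by $\exp(\beta Q_k)$. Its guarantees do not directly cover SC, but several of our steps have precedents there. Telescoping log-probabilities against a comparison policy underlies its $\cO(1/k)$ rate \cite{evendar,agarwal}. Feeding a sublinear bound back into the update to obtain a gap-dependent linear rate is the approach of \cite{khodadadian}, sharpened in \cite{muller}. Summable optimality gaps are used to prove policy convergence in \cite{liwei}. For finite-horizon NPG, Barua and Khodadadian \cite{barua} prove an iteration lower bound that is tight up to constants, as well as last-iterate sample bounds that are nearly minimax optimal. The difficulty specific to SC is that its update is additive in $\log Q_k$, which is unbounded and satisfies no linear Bellman equation. Proposition~\ref{prop:mean} handles this through the superadditivity of the geometric mean.

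\section{Deferred Proofs}\label{app:proofs}

We use the following observation three times. If $V_\sigma>0$, and $r_\pi\ge b\,r_\sigma$ and $M_\pi\ge b\,M_\sigma$ for some $b\in(0,1]$, then
\begin{equation}\label{eq:positive}
V_\pi\ge\sum_{t\ge0}b^{t+1}M_\sigma^tr_\sigma>0.
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:mono}}
\begin{proof}
The vector $M_\pi^nV_\pi$ is the tail of the convergent series~\eqref{eq:VQ}, so it tends to zero. If $V_\pi>0$, then $M_\pi^n\to0$. Thus $M_\pi$ has spectral radius below one, which proves the first claim.

Suppose that $V_k>0$. An action with $Q_k(s,a)=0$ has $R(s,a)=0$ and $\gamma P(s'\mid s,a)=0$ for all $s'\in\cS'$, so it contributes to neither $r_k$ nor $M_k$. The update multiplies the probability of every other action by a positive number. Hence $V_{k+1}>0$ by~\eqref{eq:positive}. By Jensen's inequality,
\[
(r_{k+1}+M_{k+1}V_k)(s)=\frac{\sum_a\pi_k(a\mid s)Q_k(s,a)^2}{V_k(s)}\ge V_k(s).
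\]
Equivalently, $(I-M_{k+1})(V_{k+1}-V_k)\ge0$. The inverse of $I-M_{k+1}$ is non-negative, so $V_{k+1}\ge V_k$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:opt}}
\begin{proof}
A finite discounted MDP has a deterministic stationary policy that is optimal at every state and whose value solves the Bellman optimality equations \cite[Sec.~6.2]{puterman}. We apply this result with action sets $\cA_0(s)$ and discount factor $\beta\gamma$, for $\beta\in(0,1)$. There are finitely many deterministic policies, so one of them, $\sigma$, is optimal along a sequence $\beta\uparrow1$. By monotone convergence, $V_\sigma\ge V_\pi$ for all $\pi\in\Pi'$, so $V^*=V_\sigma$ is finite and positive. The optimality equations pass to the limit, and $\sigma(s)\in\cA_0^*(s)$.

For $\pi\in\Pi'$, the vector with entries $\sum_a\pi(a\mid s)\Delta(s,a)$ equals
\[
V^*-r_\pi-M_\pi V^*=(I-M_\pi)(V^*-V_\pi).
\]
With Lemma~\ref{lem:mono}, this gives~\eqref{eq:pdl}. If $\pi$ has supports $\cA_0^*(s)$, then this vector is zero, and $V_\pi>0$ by~\eqref{eq:positive}. Hence $I-M_\pi$ is invertible and $V_\pi=V^*$.
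\end{proof}

\subsection*{Proof of Lemma~\ref{lem:mahler}}
\begin{proof}
If $X+Y$ vanishes with positive probability, both sides are zero. Otherwise,
\[
\frac{\cG(X)+\cG(Y)}{\cG(X+Y)}=\cG\!\left(\frac X{X+Y}\right)+\cG\!\left(\frac Y{X+Y}\right)\le\E\frac X{X+Y}+\E\frac Y{X+Y}=1.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:psi}}
\begin{proof}
The equation $z=\psi(x)$ is equivalent to the symmetric relation $x+z-\gamma xz=1$, so $\psi$ is its own inverse. The identity $1/\psi(x)=1+x/(H(1-x))$ shows that $\psi$ is decreasing and gives the last bound in~\eqref{eq:psi}. Next,
\[
f(t)=\frac{H(e^t-1)}{1+H(e^t-1)}=1-(1-\gamma)\sum_{i\ge0}\gamma^ie^{-(i+1)t}.
\]
The first form and $e^t-1\ge t$ give the lower bound on $f$. The second form shows that $f$ is concave with $f(0)=0$ and $f'(0)=H$, which gives the upper bound.

The first inequality in~\eqref{eq:average} is the AM-GM inequality. For the second, substitute $r_\pi=(I-M_\pi)V_\pi$ into Proposition~\ref{prop:mean} to obtain
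\[
G_n\ge V_\pi-(1-\theta)\sum_{t\ge0}\theta^tM_\pi^tV_\pi.
\]
Each entry of $M_\pi^tV_\pi$ is at most $\gamma^t$, so each entry of the subtracted term is at most $(1-\theta)/(1-\gamma\theta)=\psi(\theta)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:laplace}}
\begin{proof}
Each iterate takes finitely many values and has the same supports as $\pi_0$. Hence $V_k>0$ by~\eqref{eq:positive}, and sampling terminates almost surely. Condition on $\pi_0,\ldots,\pi_k$. By Bayes' rule, $X:=X_k(s,a)$ is binomial with $N$ trials and parameter $x:=\pi_k(a\mid s)Q_k(s,a)/V_k(s)$. If $x=0$, then~\eqref{eq:accurate} is trivial. Otherwise, the identity $\binom Ni/(i+1)=\binom{N+1}{i+1}/(N+1)$ gives the well-known formula
\[
\E\frac1{X+1}=\frac{1-(1-x)^{N+1}}{(N+1)x}\le\frac1{(N+1)x}.
\]
Thus $\cG(X+1)=1/\cG(1/(X+1))\ge(N+1)x$. Dividing by $N+|\cA_0(s)|\le N+m$ gives~\eqref{eq:accurate}.
\end{proof}

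\subsection*{Proof of Corollary~\ref{cor:samples}}
\begin{proof}
After relabeling, a rollout with first action $a$ succeeds with probability $(1+Q_\pi(s,a))/2$. Consider the MDP with the same transitions and rewards
\[
\widetilde R(s,a):=\frac12\Big(R(s,a)+1-\gamma\sum_{s'\in\cS'}P(s'\mid s,a)\Big)\in[0,1]\qquad\forall s\in\cS'.
\]
Substitution into its Bellman equations, which have a unique solution as $\gamma<1$, gives $\widetilde V_\pi=(1+V_\pi)/2$ and $\widetilde Q_\pi=(1+Q_\pi)/2$. The relabeled algorithm is therefore sampled SC on this MDP, which satisfies Assumptions~\ref{as:model}--\ref{as:sim} with the same $D$, $H$, and $m$. By Theorem~\ref{thm:sampled}, its expected optimality gap is at most $\eps/4+\eps/4$, and the gap in the original MDP is twice as large. As $\widetilde V_\pi\ge1/2$, each success costs at most two rollouts in expectation. For uniform $\pi_0$, we have $\Lambda\le H\log|\cA|$ and $m=|\cA|$, which gives the final count.
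\end{proof}

\end{document}
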